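\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bs}{\bar s}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Dpl}{\widehat{D}_{pl}}
\newcommand{\DM}{\widehat{D}_{M}}
\allowdisplaybreaks

\begin{document}
\title{Nonparametric Estimation of R\'enyi Divergence at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the difficulty of estimating the R\'enyi-$\alpha$ divergence depends on the order $\alpha$.
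For $s$-H\"older densities in $d$ dimensions that are bounded away from zero, we determine the minimax rate for all $s>0$ and all $\alpha\in(0,\infty]$, with constants that depend on neither $\alpha$ nor the sample size $n$.
We then give matching bounds on the local minimax risk at each pair of densities, for all orders outside a window $\alpha=n^{s/(2s+d)+o(1)}$.
They match up to logarithmic factors in general, and up to constants below the window when $s\le2$.
At a fixed order the risk is set by two terms of the von Mises expansion.
When the order grows, every term can set it.
For example, if the likelihood ratio has a flat maximum, the local risk below the window is $\max_{m\ge1}\alpha^{m-1}n^{-m^2s/(2ms+(m-1)d)}$.
Its exponent has infinitely many elbows, followed by a jump.
\end{abstract}

\section{Introduction}

The R\'enyi divergences compare two distributions at a range of sensitivities.
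Order $\alpha=1/2$ is equivalent to the Hellinger distance, order $1$ is the Kullback--Leibler divergence, and order $\infty$ is the largest value of the log-likelihood ratio.
Given samples from the two distributions, how well can each member of this family be estimated?

Large orders matter in applications.
R\'enyi differential privacy bounds the divergence between the outputs of a randomized algorithm on neighboring inputs, and order $\infty$ is pure differential privacy~\cite{mironov}.
Guarantees with a very small failure probability are derived from large orders, and checking such a bound from samples is a divergence estimation problem~\cite{kutta}.
The same family contains the R\'enyi entropies and the $L_\alpha$ norms of a density, up to the min-entropy and the supremum.

The nonparametric theory treats $\alpha$ as a constant.
Krishnamurthy, Kandasamy, P\'oczos and Wasserman~\cite{kkpw} correct a plug-in estimator by two terms of the von Mises expansion.
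They obtain the rate $n^{-1/2}$ when $s>d/4$, and the lower bound $n^{-4s/(4s+d)}$ otherwise.
Their analysis bounds the derivatives of $p^\alpha q^{1-\alpha}$ by constants that are exponential in $\alpha$, so it says nothing once $\alpha$ is a large multiple of $\log n$.
At $\alpha=\infty$ the functional is a maximum and has no such expansion.

In this paper we fill in the range between these two ends.
Our first result is the minimax rate jointly in $n$ and $\alpha$, with no logarithmic gap and no restriction on the smoothness.
The cost of the order is polynomial, and the rate passes through up to four regimes.

Our second result describes the risk near each individual pair $(p,q)$.
It is governed by the tilted density $w\propto p^\alpha q^{1-\alpha}$, and in a wide range of orders it is
\begin{equation}\label{eq:headline}
\max_{m}\ \alpha^{m-1}\,\|w\|_{\beta_m}\,n^{-\gamma_m},
\qquad
\gamma_m=\frac{m^2s}{2ms+(m-1)d},\qquad
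\beta_m=\frac{2ms+(m-1)d}{ms+(m-1)d}.
\end{equation}
The $m$th entry is the cost of the $m$th term of the von Mises expansion.
The exponents $\gamma_1=1/2$ and $\gamma_2=4s/(4s+d)$ are the familiar ones, and the others are invisible at fixed $\alpha$.
We show that each of them determines the risk for some range of orders.
The critical smoothness $d/4$ of~\cite{kkpw} turns out to describe the first in an infinite sequence of elbows.
The upper bounds are attained by estimators that do not know the pair.

Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:est} and~\ref{sec:results} give the estimators and the theorems, Section~\ref{sec:sketch} outlines the proofs, and Section~\ref{sec:disc} lists what remains open.
Complete proofs are in the appendices.

\subsection{Preliminaries}
We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, where $p,q$ are densities on the torus $[0,1)^d$ with smoothness $s$ and values in $[\kappa_l,\kappa_u]$.
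Integrals and norms refer to Lebesgue measure.
Put
\[
t=\alpha-1,\qquad Z=\int p^\alpha q^{1-\alpha},\qquad D_\alpha(p,q)=\frac1t\log Z,\qquad w=\frac{p^\alpha q^{1-\alpha}}{Z},
\]
with $D_1=\int p\log(p/q)$ and $D_\infty=\max\log(p/q)$.
We call $w$ the \textbf{tilted density} and write $W(A)=\int_Aw$.
For $0<\alpha<1$ we have $D_\alpha(p,q)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(q,p)$~\cite{erven}, so we take $\alpha\ge1/2$ unless we say otherwise.
Then $|t|\le\alpha$.

For finite $\alpha$ the divergence is a monotone function of an integral functional.
Let $g(y)=e^{ty}/t$ if $\alpha\ge2$ and $g(y)=\int_0^ye^{tz}dz$ if $\alpha<2$.
With $\phi(x,y)=x\,g(\log(x/y))$,
\[
T(p,q):=\int\phi(p,q)=g(D_\alpha),\qquad g'(D_\alpha)=Z .
\]

Throughout, $\ell$ is the largest integer strictly below $s$, and
\[
\bs=\min\{s,2\},\quad \delta=n^{-\frac{s}{2s+d}},\quad
\alpha_1=n^{\frac{\bs}{2s+d}},\quad \alpha_2=\frac1\delta,\quad \alpha_3=\alpha_2(\log n)^{\frac{s+d}{2s+d}} .
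\]
Let $h_0$ be the largest power of two that is at most $n^{-1/(2s+d)}$, let $h_j=2^{-j}h_0$, and let $\cD_j$ be the partition into dyadic cubes of side $h_j$.
A cube $Q$ has side $h_Q$, and $2Q$, $3Q$ are its concentric dilates.
When an integer $m\ge1$ is fixed we abbreviate $a=ms$ and $b=(m-1)d$, so that
\[
\gamma_m=\frac{ma}{2a+b},\qquad \beta_m=\frac{2a+b}{a+b},\qquad 1-\frac1{\beta_m}=\frac{\gamma_m}m,\qquad 2a+b+d=m(2s+d).
\]
Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $s$, $d$, the parameters of the density classes, and the expansion orders $m,M$.
They never depend on $n$, $\alpha$, $p$ or $q$.
All statements hold for $n$ larger than such a constant.

\section{Related Work}\label{sec:related}

The closest work is~\cite{kkpw}, whose model and whose strategy of correcting a plug-in estimator we adopt.
Other estimators for a fixed divergence use kernels~\cite{singh}, ensembles~\cite{moon}, influence functions~\cite{kandasamy} and weighted nearest neighbors~\cite{berrett}.
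Birrell et al.~\cite{birrell} and Sreekumar and Kato~\cite{sreekumar} analyze variational estimators of R\'enyi divergence.
The sample size bound in~\cite{birrell} is explicit in the order, and it is exponential.
We know of no earlier minimax rate for this model that is uniform in $\alpha$.

For a fixed smooth integral functional of one density, the rate $n^{-1/2}+n^{-4s/(4s+d)}$ is classical~\cite{bickel,birge,laurent}.
Kerkyacharian and Picard~\cite{kerk} reach it at low smoothness with a cubic correction; see also~\cite{mukherjee}.
At the other end, the maximum of a signal in white noise is estimated at the rate $(\log n/n)^{s/(2s+1)}$~\cite{lepski}.
Our bounds for fixed $\alpha$ and for $\alpha=\infty$ are the two-sample versions of these results, and our contribution is the range in between.
Holzm\"uller and Bach~\cite{holz} study a related passage from integration to maximization, for log-partition functions computed from noiseless evaluations.

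Several of our tools have precedents.
Multilinear corrections that keep only a hyperbolic set of resolutions were developed by Robins et al.~\cite{robins}.
Lepski, Nemirovski and Spokoiny~\cite{lns} used priors with matching moments to study $L_r$ norms of a signal.
For even $m$ and $d=1$, our $n^{-\gamma_m}$ is the $m$th power of their rate for the $L_m$ norm, although there each $m$ belongs to a different functional.
Balakrishnan and Wasserman~\cite{bala} obtained local minimax rates for goodness-of-fit testing with bandwidths that vary in space, and their rates also involve an unusual norm of a density.

Densities that may vanish cause a different difficulty, which is present even at fixed order~\cite{han,gold}.
We exclude them, as in~\cite{kkpw}.

\section{The Estimators}\label{sec:est}

For dyadic $h$, let $V_h$ be the space of functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $h$.
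Let $P_h$ be the orthogonal projection onto $V_h$.
Given a sample from a density $f$, let $\tilde f_h$ be the unbiased estimator of $P_hf$ that replaces each coefficient by a sample mean.
Let $\hat p,\hat q$ be $\tilde p_h,\tilde q_h$ clipped to $[\kappa_l,\kappa_u]$.
The \textbf{plug-in estimator} is
\[
\Dpl=g^{-1}\left(\frac{\int\phi(\hat p,\hat q)}{\int\hat p}\right)\quad(\alpha<\infty),
\qquad \Dpl=\sup\log\frac{\hat p}{\hat q}\quad(\alpha=\infty).
\]
It will be optimal in the worst case for $\alpha\ge\alpha_1$.
For smaller orders, and for the local results, we correct it.

Fix $M\ge1$ and split each sample into folds $0,\dots,M$ of size $\lfloor n/(M+1)\rfloor$.
Compute $\hat p$, $\hat q$ and $\Dpl$ from fold $0$ with $h=h_0$, and set $v=\hat p^\alpha\hat q^{1-\alpha}$.
The von Mises expansion of order $M$ is
\begin{equation}\label{eq:vm}
T(p,q)=T(\hat p,\hat q)+\sum_{m=1}^M\ \sum_{\bff\in\{p,q\}^m}\theta_\bff+\mathrm{Rem}_M,
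\qquad \theta_\bff=\int A_\bff\prod_{i=1}^m(f_i-\hat f_i),
\end{equation}
where $A_\bff=\frac1{m!}\partial_{f_1}\cdots\partial_{f_m}\phi(\hat p,\hat q)$.
We split each factor by resolution, writing $f_i-\hat f_i=\sum_{j\ge0}e^i_j$ with
\[
e^i_0=P_{h_0}f_i-\hat f_i,\qquad e^i_j=P_{h_j}f_i-P_{h_{j-1}}f_i\quad(j\ge1).
\]
Let $\hat e^i_j$ be the same expression with each projection estimated from fold $i$.
For a tuple $\bj=(j_1,\dots,j_m)$ of nonnegative integers, write $|\bj|$ for its sum and $j^+$ for its maximum.
We estimate the contribution of $\bj$ on a set $E_\bj$ chosen from fold $0$, and ignore it elsewhere:
\begin{equation}\label{eq:thetahat}
\hat\theta_\bff=\sum_{\bj}\int_{E_\bj}A_\bff\prod_{i=1}^m\hat e^i_{j_i}.
\end{equation}
The bias from ignoring a region is linear in $v$, while the variance from keeping it is quadratic in $v$.
Fine resolutions should therefore be dropped where $v$ is large.
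We use two rules of this kind.

\paragraph{Rule 1 (local bandwidth).}
For $m=1$, replace~\eqref{eq:thetahat} by the mean of $A_\bff$ over fold $1$ of the sample from $f_1$, minus $\int A_\bff\hat f_1$.
For $m\ge2$, take
\[
E_\bj=\{x:h_02^{-\chi(\bj)}\ge H(x)\},\qquad
\chi(\bj)=\frac{|\bj|-j^+/2}{m-1/2},\qquad
H=n^{-\frac m{2a+b}}\max\Big\{1,\frac{v}{\|v\|_{\beta_m}}\Big\}^{\frac1{a+b}}.
\]

\paragraph{Rule 2 (trimming).}
For every $m\ge1$, take $E_\bj=\emptyset$ if $2^{sj^+}>n^{\gamma_m}$.
Otherwise let $l=\lfloor|\bj|/m\rfloor$ and rank the cubes $Q\in\cD_l$ in decreasing order of $\int_Qv$.
Let $E_\bj$ be the union of the cubes whose rank exceeds $N_l:=2^{lm(2s+d)}$.

\medskip
Under either rule only $O(\log^mn)$ of the sets are nonempty.
Let $\widehat T=T(\hat p,\hat q)+\sum_{m}\sum_\bff\hat\theta_\bff$.
The \textbf{corrected estimator} $\DM$ is the point $y\in[\Dpl-1/\alpha,\ \Dpl+1/\alpha]$ at which $g(y)$ is closest to $\widehat T$.

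\section{Theoretical Results}\label{sec:results}

The periodic H\"older class $\Sigma(s,L)$ consists of the periodic functions whose partial derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $L$.

\begin{assum}[Smoothness]
$p,q\in\Sigma(s,L)$, where $s>0$ is known and $L>0$.
\end{assum}
\begin{assum}[Boundedness]
$\kappa_l\le p,q\le\kappa_u$ for known constants $0<\kappa_l<1<\kappa_u$.
\end{assum}

Let $\cP$ be the set of pairs of densities that satisfy both assumptions, and let
$R_n(\alpha)=\inf_{\widehat D}\sup_{\cP}\EE|\widehat D-D_\alpha|$.

\begin{theorem}[Minimax rate]\label{thm:global}
For all $s>0$ and $d\ge1$, uniformly in $\alpha$,
\[
R_n(\alpha)\asymp
\begin{cases}
\big(\alpha^{d/\bs}/n\big)^{1/2}+\alpha\,\big(\alpha^{d/\bs}/n^2\big)^{\frac{2s}{4s+d}}, & 1/2\le\alpha\le\alpha_1,\\[3pt]
n^{-\frac s{2s+d}}, & \alpha_1\le\alpha\le\alpha_2,\\[3pt]
(\alpha/n)^{\frac s{s+d}}, & \alpha_2\le\alpha\le\alpha_3,\\[3pt]
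(\log n/n)^{\frac s{2s+d}}, & \alpha_3\le\alpha\le\infty,
\end{cases}
\]
and $R_n(\alpha)\asymp\alpha R_n(1/2)$ for $0<\alpha\le1/2$.
The first line is attained by $\widehat D_3$ with Rule~1, and the other three by $\Dpl$ with a suitable $h$.
\end{theorem}

In the first regime the tilted density can concentrate on a set of volume $\alpha^{-d/\bs}$, which reduces the effective sample size.
The second regime exists only for $s>2$.
There the peak of $w$ can be narrower than $h_0$, and the problem is as hard as estimating a density at a point.
In the third regime a small bump changes the divergence even if it is hidden in one of many locations.
The number of usable locations grows with $\alpha$ until it is a power of $n$, which gives the fourth regime.

The worst case comes from sharply peaked likelihood ratios, and other pairs can be much easier.
To describe them, fix $0<L'<L$ and $\kappa_l<\kappa_l'<1<\kappa_u'<\kappa_u$, and let $\cP'$ be the class with these parameters.
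For $(p_0,q_0)\in\cP'$ define the \textbf{local minimax risk}
\begin{gather*}
R_n(\alpha;p_0,q_0)=\inf_{\widehat D}\sup_{(p,q)\in\cN}\EE|\widehat D-D_\alpha(p,q)|,\\
\cN=\big\{(p,q)\in\cP:\ \|p-p_0\|_\infty,\ \|q-q_0\|_\infty\le\max\{1/\alpha,\delta\}\big\}.
\end{gather*}
For $\alpha\le\alpha_2$ the radius is $1/\alpha$, which is the scale on which $w$ and $Z$ change by at most constant factors.
The cost of the $m$th term of~\eqref{eq:vm} is measured by the following quantity.

\begin{definition}
A finite family $\cQ$ of dyadic cubes is \textbf{$m$-admissible} if the cubes $3Q$ are disjoint and $\sum_{Q\in\cQ}(nh_Q^{2s+d})^m\le1$.
For a function $u\ge0$, let
\[
\omega_m(u)=\sup_{\cQ\ m\text{-admissible}}\ \sum_{Q\in\cQ}h_Q^{ms}\int_Qu .
\]
\end{definition}

\begin{lemma}\label{lem:omega}
For every bounded $u\ge0$ we have $\|u\|_1n^{-\gamma_m}\lesssim\omega_m(u)\le\|u\|_{\beta_m}n^{-\gamma_m}$.
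If $w$ is the tilted density of a pair in $\cP$ and $\alpha\le\alpha_1$, then $\omega_m(w)\asymp\|w\|_{\beta_m}n^{-\gamma_m}$.
\end{lemma}

\begin{theorem}[Upper bound at each pair]\label{thm:upper}
Let $M\ge1$, and let $(p,q)\in\cP$ have tilted density $w$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_2$, then under Rule~1
\[
\EE|\DM-D_\alpha|\lesssim\sum_{m=1}^M\alpha^{m-1}\|w\|_{\beta_m}n^{-\gamma_m}+\alpha^M\delta^{M+1}.
\]
\item[(b)] If $\alpha\le\alpha_2/\log n$, then under Rule~2
\[
\EE|\DM-D_\alpha|\lesssim(\log n)^{2M}\sum_{m=1}^M\alpha^{m-1}\omega_m(w)+\alpha^M\delta^{M+1}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound at each pair]\label{thm:lower}
Let $(p_0,q_0)\in\cP'$ have tilted density $w$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_2$, then $R_n(\alpha;p_0,q_0)\gtrsim\alpha^{m-1}\omega_m(w)$ for each $m\ge1$.
\item[(b)] If $C\alpha_2\log n\le\alpha\le\infty$ for a large enough constant $C$, then $R_n(\alpha;p_0,q_0)\gtrsim\delta$.
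\end{enumerate}
Both bounds hold even if $q=q_0$ is known.
\end{theorem}

Together these determine the local risk on both sides of the order $\alpha_2$.

\begin{corollary}[Local minimax rate]\label{cor:local}
Fix $\eta>0$ and $M=\lceil1/(2\eta)\rceil$, and let $(p_0,q_0)\in\cP'$ have tilted density $w$.
\begin{enumerate}
\item[(a)] If $\alpha\le\min\{\alpha_1,n^{-\eta}\alpha_2\}$, then
$R_n(\alpha;p_0,q_0)\asymp\max_{m\le M}\alpha^{m-1}\|w\|_{\beta_m}n^{-\gamma_m}$.
\item[(b)] If $\alpha\le n^{-\eta}\alpha_2$ and $\rho=\max_{m\le M}\alpha^{m-1}\omega_m(w)$, then
$\rho\lesssim R_n(\alpha;p_0,q_0)\lesssim\rho\,(\log n)^{2M}$.
\item[(c)] If $\alpha\ge C\alpha_2\log n$, then $\delta\lesssim R_n(\alpha;p_0,q_0)\lesssim\delta(\log n)^{s/(2s+d)}$.
\end{enumerate}
In each case the upper bound is attained by an estimator that does not depend on $(p_0,q_0)$.
\end{corollary}

When $s\le2$ we have $\alpha_1=\alpha_2$, so part (a) covers the whole range of part (b).
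For $\alpha\ge1$ the definitions give
\[
\|w\|_{\beta_m}\asymp\exp\{t\,(D_{1+\beta_mt}-D_{1+t})\},\qquad 1<\beta_m\le2 .
\]
In the range of part (a), the difficulty of estimating $D_\alpha$ is thus determined by how much the divergence itself increases between the orders $\alpha$ and $2\alpha-1$.

\subsection{Some examples}

We first take a likelihood ratio that attains its maximum on a set of positive measure.
This includes $p_0=q_0$, the null hypothesis of two-sample testing.
Write $\tau_*=s/(2s+d)$ and $\nu=d/(2s+d)$.

\begin{corollary}[Infinitely many elbows]\label{cor:cascade}
Let $(p_0,q_0)\in\cP'$, and suppose $p_0/q_0$ attains its maximum on a set of measure $\mu_0>0$.
For $\alpha\le n^{-\eta}\alpha_2$, with constants that also depend on $\mu_0$ and $\eta$,
\[
R_n(\alpha;p_0,q_0)\asymp\max_{m\ge1}\alpha^{m-1}n^{-\gamma_m}.
\]
For $\alpha=n^\tau$ with $0\le\tau<\tau_*$, the $m$th term is largest exactly when $\tau_{m-1}\le\tau\le\tau_m$, where $\tau_0=-\infty$ and
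\[
\tau_m=\gamma_{m+1}-\gamma_m=\tau_*\Big(1-\frac{\nu^2}{(m-\nu)(m+1-\nu)}\Big)
\]
increases strictly to $\tau_*$.
The exponent $-\lim_n\log R_n(n^\tau;p_0,q_0)/\log n$ tends to $(1+\nu)\tau_*$ as $\tau\uparrow\tau_*$, and it equals $\tau_*$ for every $\tau>\tau_*$.
\end{corollary}

The first elbow $\tau_1$ is positive exactly when $s>d/4$.
All later elbows are positive for every $s$, which is why they cannot be seen at fixed $\alpha$.
For Lipschitz densities on the circle, the successive rates are
\[
n^{-1/2},\qquad \alpha\,n^{-4/5},\qquad \alpha^2n^{-9/8},\qquad \alpha^3n^{-16/11},\qquad\dots
\]
with elbows at $\tau=\frac3{10},\frac{13}{40},\frac{29}{88},\dots$.
At $\tau=1/3$ the exponent drops from $4/9$ to $1/3$.

A flat maximum is not needed for this behavior.
Let $s<2$, and suppose $D_\infty-\log(p_0/q_0)$ is comparable to the squared distance from one point.
Then $\|w\|_{\beta_m}\asymp\alpha^{d\gamma_m/(2m)}$, and the $m$th entry of~\eqref{eq:headline} is of order $\alpha^{-1}(\alpha\delta)^m(n^\nu\alpha^{-d/2})^{-\gamma_m/m}$.
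The factor $n^\nu\alpha^{-d/2}$ is still a positive power of $n$ at $\alpha=\alpha_2$, and $\gamma_m/m$ is strictly decreasing.
So the dominant $m$ again tends to infinity as $\tau\uparrow\tau_*$.

\begin{corollary}[Entropies and norms]\label{cor:friends}
Over densities $p\in\Sigma(s,L)$ with $\kappa_l\le p\le\kappa_u$, the rate in Theorem~\ref{thm:global} is the minimax rate for the R\'enyi entropy, uniformly in $\alpha\in[1/2,\infty]$, and for $\|p\|_\alpha$, uniformly in $\alpha\in[2,\infty]$.
\end{corollary}

The Tsallis divergence $(Z-1)/t$ can be exponentially large in $\alpha$, so at large orders it is natural to ask for $Z$ up to a small relative error.
By Theorem~\ref{thm:global}, the minimax risk for $\log Z$ tends to zero if and only if $\alpha=o(n^{s/(2s+d)})$.

\section{Proof Sketches}\label{sec:sketch}

\subsection{Upper Bound}
We weight every error by $w$ instead of taking a supremum.
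This removes the exponential constants, and it only requires pointwise control of $\hat p$ and $\hat q$.
For the plug-in estimator it gives the following bound.

\begin{lemma}\label{lem:plugin}
Let $h\in[h_0,1]$ be dyadic and let $\sigma^2=1/(nh^d)$.
For each fixed $k\ge1$ and all $\alpha\in[1/2,\infty]$,
\[
\big(\EE|\Dpl-D_\alpha|^k\big)^{1/k}\lesssim h^s+\sigma+\min\big\{\alpha\sigma^2,\ \sigma\sqrt{\log n}\big\}.
\]
The same holds when $\Dpl$ is computed from fold $0$.
\end{lemma}

The main step for the corrected estimator is a bias and variance bound that holds for arbitrary sets $E_\bj$.
It uses no smoothness of the weight $A_\bff\mathbf 1_{E_\bj}$, so the sets can follow $v$ however rapidly it varies.
Write $\xi=\max\{|\hat p-p|,|\hat q-q|\}$ and $\Gamma=1+\xi/\delta$, and let $\EE_0$ be expectation given fold $0$.

\begin{lemma}\label{lem:bv}
Let $\bff\in\{p,q\}^m$, and suppose that finitely many $E_\bj$ are nonempty.
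Then $\EE_0|\hat\theta_\bff-\theta_\bff|\lesssim\alpha^{m-1}(\cB+\cV^{1/2})$, where
\[
\cB=\delta^m\sum_\bj2^{-s|\bj|}\int_{E_\bj^c}v\Gamma^m,\qquad
\cV=\delta^{2m}\sum_\bj2^{d|\bj|}\sum_{Q\in\cD_{j^+}}\Big(\int_{Q\cap E_\bj}v\Gamma^m\Big)^2 .
\]
\end{lemma}

Under Rule~1 the bias of a tuple is governed by $|\bj|$ and its variance by $|\bj|-j^+$.
The cutoff $\chi$ lies halfway between these.
As a result both sums decay geometrically away from the diagonal $j_1=\dots=j_m$, and no logarithm is lost.

\subsection{Lower Bound}
Given an $m$-admissible family, we perturb $p_0$ near each cube by a bump of height about $h_Q^s$ with a random amplitude.
We compare two laws for the amplitudes whose first $m-1$ moments agree.
Admissibility is the condition under which the data cannot tell them apart.
The $m$th derivative of $\phi$ separates the two mean divergences by about $\alpha^{m-1}\sum_Qh_Q^{ms}W(Q)$.

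Two points need care.
The tilted density may be far from constant on a cube, so the shape of each bump is adapted to it.
Also, the divergence fluctuates under the priors, possibly by more than the separation.
We show that the size of this fluctuation is itself a lower bound on the risk, so either case gives the result.

For $\alpha\gg\alpha_2$ we hide a single bump in one of $K$ locations.
The base density is chosen so that each location has tilted mass about $1/K$.
A bump of height $r$ then raises the divergence by about $r-(\log K)/\alpha$, and it is undetectable if $nr^{2+d/s}\lesssim\log K$.
Balancing these gives $r\asymp(\alpha/n)^{s/(s+d)}$.

\section{Discussion}\label{sec:disc}
We have found the minimax rate for R\'enyi divergence at every order, and we have shown that its local version involves the whole von Mises expansion.
The following questions are not settled here.
\begin{enumerate}
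\item What is the local risk inside the window $\alpha=n^{\tau_*+o(1)}$?
Theorem~\ref{thm:global} gives the worst case there, but resolving the jump in Corollary~\ref{cor:cascade} seems to need an expansion whose order grows with $n$.
\item Which logarithmic factors are needed in parts (b) and (c) of Corollary~\ref{cor:local}?
\item What is the price of not knowing $s$, and how narrow can a confidence band for the whole curve $\alpha\mapsto D_\alpha$ be?
\item How do the regimes change when the densities may vanish or have unbounded support?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{bala} S.~Balakrishnan and L.~Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.}, 47, 2019.
\bibitem{berrett} T.~B. Berrett and R.~J. Samworth. Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.}, 51, 2023.
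\bibitem{bickel} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.
\bibitem{birge} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23, 1995.
\bibitem{birrell} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, L.~Rey-Bellet, and J.~Wang. Variational representations and neural network estimation of R\'enyi divergences. arXiv:2007.03814, 2020.
\bibitem{erven} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{gold} A.~Goldenshluger and O.~Lepski. Minimax estimation of norms of a probability density: I. Lower bounds. arXiv:2008.10979, 2020.
\bibitem{han} Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.}, 48, 2020.
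\bibitem{holz} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.
\bibitem{kandasamy} K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman, and J.~M. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. In \emph{NIPS}, 2015.
\bibitem{kerk} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24, 1996.
\bibitem{kkpw} A.~Krishnamurthy, K.~Kandasamy, B.~P\'oczos, and L.~Wasserman. Nonparametric estimation of R\'enyi divergence and friends. In \emph{ICML}, 2014. arXiv:1402.2966.
\bibitem{kutta} T.~Kutta, \"O.~Askin, and M.~Dunsche. Lower bounds for R\'enyi differential privacy in a black-box setting. In \emph{IEEE Symposium on Security and Privacy}, 2024.
\bibitem{laurent} B.~Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 24, 1996.
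\bibitem{lepski} O.~V. Lepski. Estimation of the maximum of a nonparametric signal up to a constant. \emph{Theory Probab. Appl.}, 38, 1993.
\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.
\bibitem{moon} K.~R. Moon and A.~O. Hero. Multivariate $f$-divergence estimation with confidence. In \emph{NIPS}, 2014.
\bibitem{mukherjee} R.~Mukherjee, E.~Tchetgen Tchetgen, and J.~Robins. Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249, 2015.
\bibitem{robins} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.
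\bibitem{singh} S.~Singh and B.~P\'oczos. Generalized exponential concentration inequality for R\'enyi divergence estimation. In \emph{ICML}, 2014.
\bibitem{sreekumar} S.~Sreekumar and K.~Kato. Deviation inequalities for R\'enyi divergence estimators via variational expression. arXiv:2508.09382, 2025.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{The von Mises Expansion and the Tilted Density}

We record two bounds for $x,y,x',y'\in[\kappa_l,\kappa_u]$.
Every partial derivative of $\phi$ of order $m\ge1$ satisfies
\begin{equation}\label{eq:deriv}
|\partial^m\phi(x,y)|\lesssim\alpha^{m-1}x^\alpha y^{1-\alpha}.
\end{equation}
For $\alpha\ge2$ this follows from $\phi=x^\alpha y^{1-\alpha}/t$ and $t\ge\alpha/2$.
For $\alpha<2$ it holds because $\phi$ is jointly smooth in $(t,x,y)$ on a compact set.
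Also, taking logarithms,
\begin{equation}\label{eq:stable}
x'^\alpha y'^{1-\alpha}\le e^{C\alpha\max\{|x-x'|,|y-y'|\}}\,x^\alpha y^{1-\alpha}.
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $(p,q)\in\cP$, and let $\bar w$ be the function obtained by averaging $w$ over each cube of $\cD_0$.
Then $\|w\|_\infty\lesssim\alpha^{d/\bs}$.
If $\alpha\le\alpha_1$, then $\|w\|_{\beta}\lesssim\|\bar w\|_{\beta}$ for all $\beta\ge1$.
If $\alpha\ge2$, then $0\le D_\infty-D_\alpha\lesssim(\log\alpha)/\alpha$.
\end{lemma}
\begin{proof}
Periodicity and the H\"older condition bound all derivatives of $p$ and $q$ up to order $\ell$.
Hence $|\log p(x+y)+\log p(x-y)-2\log p(x)|\lesssim|y|^{\bs}$, and likewise for $q$.
It follows that
\[
w(x)\le e^{C\alpha|y|^{\bs}}\sqrt{w(x+y)w(x-y)}\le e^{C\alpha|y|^{\bs}}\,\frac{w(x+y)+w(x-y)}2 .
\]
Averaging over $y\in[-r,r]^d$ with $r\le\min\{1/2,\alpha^{-1/\bs}\}$ gives $w(x)\lesssim r^{-d}\,W(x+[-r,r]^d)$.
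The largest such $r$ proves the first claim.
If $\alpha\le\alpha_1$ we may take $r=h_0$.
Then $w(x)$ is at most a constant times the sum of the values of $\bar w$ on the $3^d$ cubes around $x$, which proves the second claim.
The third follows from $1\le e^{t(D_\infty-D_\alpha)}\le\|w\|_\infty/\kappa_l$.
\end{proof}

Give two dyadic cubes of equal side the same \emph{color} if their integer coordinates agree modulo $4$.
There are $4^d$ colors, and cubes of one color have disjoint triples.

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Write $\beta=\beta_m$, whose conjugate exponent is $(2a+b)/a$.
For an admissible family, H\"older's inequality gives
\[
\sum_Qh_Q^a\int_Qu\le\|u\|_\beta\Big(\sum_Qh_Q^{2a+b+d}\Big)^{\frac a{2a+b}}\le\|u\|_\beta\,n^{-\gamma_m}.
\]
We now show that $\omega_m(u)\gtrsim\|\bar u\|_\beta n^{-\gamma_m}$, where $\bar u$ is the average of $u$ over the cubes of $\cD_0$.
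This suffices, by Lemma~\ref{lem:tilt} and because $\|\bar u\|_\beta\ge\|u\|_1$.

Normalize so that $\|\bar u\|_\beta=1$.
Choose a color class $\mathcal C\subset\cD_0$ with $\sum_{S\in\mathcal C}h_0^d\bar u_S^\beta\ge4^{-d}$, and discard its cubes with $\bar u_S=0$.
Put $H_S=n^{-m/(2a+b)}\bar u_S^{1/(a+b)}$.
Then
\[
H_S^{2a+b}=n^{-m}\bar u_S^\beta\le n^{-m}h_0^{-d}\lesssim h_0^{2a+b},
\]
so the largest power of two not exceeding $\min\{H_S,h_0\}$ is of order $H_S$.
Divide $S$ into cubes of that side, and keep the color class on which $u$ has the largest integral.
The kept cubes have disjoint triples, since $3Q\subset3S$.
They satisfy
\[
\sum_Q(nh_Q^{2s+d})^m\le n^m\sum_Sh_0^dH_S^{2a+b}\le1,
\qquad
\sum_Qh_Q^a\int_Qu\gtrsim\sum_Sh_0^d\bar u_SH_S^a=n^{-\gamma_m}\sum_Sh_0^d\bar u_S^\beta ,
\]
which is the claim.
\end{proof}

\section{Detailed Proofs of the Upper Bounds}

We use two standard facts.
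First, $\|f-P_hf\|_\infty\lesssim h^s$ for $f\in\Sigma(s,L)$.
Second, $V_h$ has an orthonormal basis with a bounded number of elements per cube, each supported on its cube and bounded by $Ch^{-d/2}$.

\subsection{Proof of Lemma~\ref{lem:plugin}}
Let $Q$ be a dyadic cube of side $h$.
Bernstein's inequality, applied to the coefficients that belong to $Q$, gives
\begin{equation}\label{eq:tail}
\PP\Big(\sup_Q\xi>Ch^s+y\Big)\le Ce^{-cy^2/\sigma^2}
\end{equation}
for $0<y\le\kappa_u$.
Clipping forces $\xi\le\kappa_u$, so~\eqref{eq:tail} holds for all $y>0$.
Consequently, for all $x$ and $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\EE e^{\lambda\xi(x)}\le Ce^{C\lambda h^s+C\lambda^2\sigma^2}.
\end{equation}
Moreover the $L^k(\PP)$ norm of $\int\xi$ is $O(h^s+\sigma)$.
By a union bound over cubes, that of $\|\xi\|_\infty$ is $O(h^s+\sigma\sqrt{\log n})$.

If $\alpha<2$, both $\Dpl$ and $D_\alpha$ are at most $\log(\kappa_u/\kappa_l)$ in absolute value, and $g'\asymp1$ on that range.
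So~\eqref{eq:deriv} gives $|\Dpl-D_\alpha|\lesssim\int\xi$.
If $\alpha=\infty$, then $|\Dpl-D_\alpha|\lesssim\|\xi\|_\infty$.

Now let $2\le\alpha<\infty$, and put $S_\lambda=\lambda^{-1}\log\int we^{\lambda\xi}$.
This quantity is nonnegative, nondecreasing in $\lambda$, and at most $\|\xi\|_\infty$.
By~\eqref{eq:stable} and Jensen's inequality,
\[
\Big(\int we^{C\alpha\xi}\Big)^{-1}\le\int we^{-C\alpha\xi}\le\frac1Z\int\hat p^\alpha\hat q^{1-\alpha}\le\int we^{C\alpha\xi}.
\]
Hence $|\Dpl-D_\alpha|\lesssim S_\lambda+\int\xi$ for every $\lambda\ge C\alpha$.
Markov's inequality and~\eqref{eq:mgf} give
\[
\PP\big(S_\lambda>Ch^s+C\lambda\sigma^2+y/\lambda\big)\le Ce^{-y}.
\]
Taking $\lambda=C\alpha+1/\sigma$ proves the bound with $\alpha\sigma^2$.
The inequality $S_\lambda\le\|\xi\|_\infty$ proves the other one. \qed

\subsection{Proof of Lemma~\ref{lem:bv}}
Condition on fold $0$.
We have $|A_\bff|\lesssim\alpha^{m-1}v$ and $|e^i_j|\lesssim\Gamma\delta2^{-sj}$.
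Write $\hat e^i_j=e^i_j+\zeta^i_j$ and expand the product in~\eqref{eq:thetahat}.
This gives $\hat\theta_\bff=\sum_{I\subset\{1,\dots,m\}}U_I$, where
\[
U_I=\sum_\bj\int B_{\bj,I}\prod_{i\in I}\zeta^i_{j_i},\qquad
B_{\bj,I}=\mathbf 1_{E_\bj}A_\bff\prod_{i\notin I}e^i_{j_i}.
\]
Since $\theta_\bff=\sum_\bj\int A_\bff\prod_ie^i_{j_i}$ converges absolutely, $|U_\emptyset-\theta_\bff|\lesssim\alpha^{m-1}\cB$.

Let $I\ne\emptyset$.
The function $\zeta^i_j$ lies in the space $\mathcal W_j$, where $\mathcal W_0=V_{h_0}$ and $\mathcal W_j=V_{h_j}\ominus V_{h_{j-1}}$.
For a finite sum $u=\sum_ju_j$ with $u_j\in\mathcal W_j$, the variable $\sum_j\langle\zeta^i_j,u_j\rangle$ is the centered sample mean of $u$.
Its variance is at most $C\|u\|_2^2/n$.
The vectors $\zeta^i=(\zeta^i_j)_j$ are therefore independent and centered, with covariance at most $C/n$ times the identity.
So a multilinear form in $(\zeta^i)_{i\in I}$ has second moment at most $(C/n)^{|I|}$ times its squared Hilbert--Schmidt norm.

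Fix the indices $(j_i)_{i\notin I}$, let $J$ be their sum, and consider the part of $U_I$ with these indices.
Its squared Hilbert--Schmidt norm is the sum over $(j_i)_{i\in I}$ of those of the forms $(u_i)\mapsto\int B_{\bj,I}\prod_{i\in I}u_i$ on $\prod_{i\in I}\mathcal W_{j_i}$.
Enlarge each $\mathcal W_{j_i}$ to $V_{h_{j_i}}$ and use the local bases.
With $k=\max_{i\in I}j_i$, only a bounded number of products of basis functions are nonzero on each cube of $\cD_k$, and each product is supported on one such cube.
One form thus has squared norm at most a constant times
\[
\prod_{i\in I}h_{j_i}^{-d}\sum_{Q\in\cD_k}\Big(\int_Q|B_{\bj,I}|\Big)^2
\le h_0^{-d|I|}\,2^{d|\bj|}\sum_{Q\in\cD_{j^+}}\Big(\int_Q|B_{\bj,I}|\Big)^2 .
\]
Here we used the Cauchy--Schwarz inequality and $j^+-k\le J$.
Now $1/(nh_0^d)\asymp\delta^2$ and
$|B_{\bj,I}|\lesssim\alpha^{m-1}\delta^{m-|I|}2^{-sJ}v\Gamma^m\mathbf 1_{E_\bj}$.
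This part of $U_I$ therefore has second moment at most $C2^{-2sJ}\alpha^{2(m-1)}\cV$.
Summing over $(j_i)_{i\notin I}$ with Minkowski's inequality gives $(\EE_0U_I^2)^{1/2}\lesssim\alpha^{m-1}\cV^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\alpha\delta\le1$, inequalities~\eqref{eq:stable} and~\eqref{eq:mgf} with $h=h_0$ give
\begin{equation}\label{eq:pilot}
v\le Zw\,e^{C\alpha\delta\Gamma}\le Zw\,e^{C\Gamma},\qquad \sup_x\EE e^{\lambda\Gamma(x)}\lesssim1\quad\text{for each fixed }\lambda.
\end{equation}

\paragraph{Reduction to the terms $\theta_\bff$.}
Suppose $|\Dpl-D_\alpha|\le1/\alpha$.
Then $D_\alpha$ lies in the interval that defines $\DM$, and $g'\ge e^{-2}Z$ on this interval.
Hence $|\DM-D_\alpha|\le e^2|\widehat T-T|/Z$.
Otherwise $|\DM-D_\alpha|\le2|\Dpl-D_\alpha|\le2\alpha^M|\Dpl-D_\alpha|^{M+1}$.
The last expression has mean $O(\alpha^M\delta^{M+1})$ by Lemma~\ref{lem:plugin}.
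Taylor's theorem with~\eqref{eq:deriv} and~\eqref{eq:stable} gives
$|\mathrm{Rem}_M|\lesssim Z\alpha^M\int w\,\xi^{M+1}e^{C\alpha\xi}$, whose mean is $O(Z\alpha^M\delta^{M+1})$ by~\eqref{eq:pilot}.
Therefore
\begin{equation}\label{eq:reduce}
\EE|\DM-D_\alpha|\lesssim\frac1Z\sum_{m\le M}\sum_{\bff}\EE|\hat\theta_\bff-\theta_\bff|+\alpha^M\delta^{M+1}.
\end{equation}

\paragraph{Rule 1.}
Let $m\ge2$ and $\beta=\beta_m$.
Put $y=j^+-\chi(\bj)=\sum_i(j^+-j_i)/(m-\frac12)$.
Then
\[
|\bj|=m\chi+y/2,\qquad |\bj|-j^+=(m-1)\chi-y/2 .
\]
When the gaps $(j^+-j_i)_i$ are fixed, $y$ is fixed and $\chi$ moves in unit steps.
Also $2^{-cy}$ is summable over the gaps for every $c>0$.
Summing first over $\chi$, we get for every real $l$ that
\[
\sum_{\chi(\bj)>l}2^{-s|\bj|}\lesssim2^{-al},\qquad
\sum_{\chi(\bj)\le l}2^{d(|\bj|-j^+)}\lesssim2^{bl}.
\]
Apply these at each point $x$ with $2^{-l}=H(x)/h_0$.
In $\cV$, first use $\sum_{Q\in\cD_{j^+}}(\int_Qu)^2\le h_0^d2^{-dj^+}\int u^2$.
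Since $\delta^m\asymp h_0^a$ and $\delta^{2m}h_0^{d+b}\asymp n^{-m}$, the result is
\[
\cB\lesssim\int v\Gamma^mH^a,\qquad \cV\lesssim n^{-m}\int v^2\Gamma^{2m}H^{-b}.
\]
We have $a/(a+b)=\beta-1$ and $b/(a+b)=2-\beta$.
H\"older's inequality gives $\int v^\beta\Gamma^{2m}\le\|v\|_\beta^{\beta-1}\|v\Gamma^{2m}\|_\beta$.
As $\Gamma\ge1$, it follows that
\begin{align*}
\cB&\lesssim n^{-\gamma_m}\Big(\|v\Gamma^m\|_1+\|v\|_\beta^{1-\beta}\int v^\beta\Gamma^m\Big)\lesssim n^{-\gamma_m}\|v\Gamma^{2m}\|_\beta,\\
\cV&\lesssim n^{-2\gamma_m}\|v\|_\beta^{2-\beta}\int v^\beta\Gamma^{2m}\le n^{-2\gamma_m}\|v\Gamma^{2m}\|_\beta^2 .
\end{align*}
So $\EE_0|\hat\theta_\bff-\theta_\bff|\lesssim\alpha^{m-1}n^{-\gamma_m}\|v\Gamma^{2m}\|_{\beta_m}$.
This also holds for $m=1$, where the sample mean has standard deviation $O(\|v\|_2/\sqrt n)$.
By~\eqref{eq:pilot} and Jensen's inequality, $\EE\|v\Gamma^{2m}\|_{\beta_m}\lesssim Z\|w\|_{\beta_m}$.
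With~\eqref{eq:reduce} this proves (a).

\paragraph{Rule 2.}
A set of at most $N_k$ cubes of $\cD_k$ splits by color into $4^d$ admissible families, because $(nh_k^{2s+d})^m\le1/N_k$.
Its union $S$ therefore satisfies
\begin{equation}\label{eq:mass}
\int_Sv\le4^dh_k^{-a}\omega_m(v).
\end{equation}
Fix a tuple with $2^{sj^+}\le n^{\gamma_m}$, and let $l=\lfloor|\bj|/m\rfloor$.
By~\eqref{eq:mass}, its contribution to $\cB$ is at most $C\|\Gamma\|_\infty^m\omega_m(v)$.

Let $v_1\ge v_2\ge\cdots$ be the integrals of $v$ over the cubes of $\cD_l$.
For $r>N_l$, let $i$ be the least integer with $2^{i(2a+b)}\ge r/N_l$.
The first $r$ cubes consist of $r2^{id}\le N_{l+i}$ cubes of $\cD_{l+i}$.
So~\eqref{eq:mass} gives
\[
r\,v_r\lesssim h_l^{-a}2^{ia}\omega_m(v)\lesssim h_l^{-a}(r/N_l)^{1/2}\omega_m(v).
\]
We have $j^+\ge l$, and $\cD_l$ has polynomially many cubes.
The contribution of the tuple to $\cV$ is therefore at most
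\[
\|\Gamma\|_\infty^{2m}\,\delta^{2m}2^{d|\bj|}\sum_{r>N_l}v_r^2
\lesssim\|\Gamma\|_\infty^{2m}\,\frac{\delta^{2m}2^{dml}}{h_l^{2a}N_l}\,\omega_m(v)^2\log n
\asymp\|\Gamma\|_\infty^{2m}\,\omega_m(v)^2\log n .
\]
There are $O(\log^mn)$ such tuples.
The remaining ones add at most $C\|\Gamma\|_\infty^mn^{-\gamma_m}\|v\|_1\lesssim\|\Gamma\|_\infty^m\omega_m(v)$ to $\cB$, by Lemma~\ref{lem:omega}.
Using~\eqref{eq:pilot},
\[
\cB+\cV^{1/2}\lesssim Z\,\omega_m(w)\,(\log n)^m\,\|\Gamma\|_\infty^m\,e^{C\alpha\delta\|\Gamma\|_\infty}.
\]
By~\eqref{eq:tail}, $\PP(\|\Gamma\|_\infty>C\sqrt{\log n}+y)\le Ce^{-cy^2}$.
Since $\alpha\delta\le1/\log n$, the product of the last two factors has mean $O((\log n)^{m/2})$.
With~\eqref{eq:reduce} this proves (b). \qed

\subsection{The upper bound in Theorem~\ref{thm:global}}\label{app:globalupper}
Let $\alpha\le\alpha_1$, and put $K=n^{d/(2s+d)}\alpha^{-d/\bs}\ge1$.
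Then $\alpha\delta\lesssim\alpha^{s/\bs}\delta=K^{-s/d}$.
Lemma~\ref{lem:tilt} gives $\|w\|_{\beta_m}\le\|w\|_\infty^{\gamma_m/m}\lesssim\alpha^{d\gamma_m/(m\bs)}$.
So the $m$th term in Theorem~\ref{thm:upper}(a) is at most a constant times
\begin{equation}\label{eq:rho}
\rho_m:=\alpha^{m-1+d\gamma_m/(m\bs)}n^{-\gamma_m}=\alpha^{-1}(\alpha\delta)^mK^{-\gamma_m/m}.
\end{equation}
The first line of Theorem~\ref{thm:global} is $\rho_1+\rho_2$.
With $M=3$ the other two terms are no larger, since
\[
\frac{\rho_3}{\rho_2}=\alpha\delta\,K^{\frac{sd}{(4s+d)(6s+2d)}}\lesssim1,\qquad
\frac{\alpha^3\delta^4}{\rho_2}=(\alpha\delta)^2K^{\frac{2s}{4s+d}}\lesssim1 .
\]

For $\alpha\ge\alpha_1$, the last three lines of the theorem can be written as
\begin{equation}\label{eq:Lambda}
r=(\Lambda/n)^{\frac s{2s+d}},\qquad
\Lambda=\min\Big\{\max\big\{1,(\alpha\delta)^{\frac{2s+d}{s+d}}\big\},\ \log n\Big\}.
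\end{equation}
Apply Lemma~\ref{lem:plugin} with $h\asymp r^{1/s}$, so that $\sigma^2\asymp r^2/\Lambda$.
If $\Lambda=\log n$, then $\sigma\sqrt{\log n}\asymp r$.
Otherwise $\alpha r\le\Lambda$, and so $\alpha\sigma^2\lesssim r$.
In both cases the risk is $O(r)$.

For $\alpha<1/2$, both the upper and the lower bound follow from the identity $D_\alpha(p,q)=\frac\alpha{1-\alpha}D_{1-\alpha}(q,p)$. \qed

\section{Detailed Proofs of the Lower Bounds}

We use the method of two fuzzy hypotheses~\cite[Section~2.7.4]{tsybakov} in the following form.
Suppose two priors induce laws for the data at total variation distance at most $1/2$.
Suppose each prior gives mass at least $7/8$ to a set, and that $D_\alpha$ differs by at least $\Delta$ between the two sets.
Then the minimax risk is at least $\Delta/16$.
Indeed, the test that picks the set whose values are nearer to $\widehat D$ has error probabilities summing to at least $1/2$.
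So the two probabilities of $|\widehat D-D_\alpha|\ge\Delta/2$ sum to at least $1/4$.

All constructions keep $q=q_0$, and $\epsilon$ denotes a small constant.
A \emph{bump at scale $h$} is a smooth function whose derivatives of order $k\le\ell+1$ are $O(h^{-k})$.
A sum of disjointly supported bumps, each multiplied by at most $\epsilon$ times the $s$th power of its scale, lies in $\Sigma(s,C\epsilon)$.
Since $(p_0,q_0)\in\cP'$, the perturbed pairs below lie in $\cP$ when $\epsilon$ is small.
In Appendix~\ref{app:local} they also lie in $\cN$.

For $U\ge0$ put $p_U=(p_0+\epsilon U)/(1+\epsilon\int U)$.
Direct calculation gives
\begin{equation}\label{eq:chi}
\int\frac{p_Up_{U'}}{p_0}\le1+C\epsilon^2\int UU' .
\end{equation}
In particular the samples from $p_U$ and $p_0$ are within total variation $1/2$ if $n\|U\|_2^2\lesssim1$.
If $U\le1$ and $1<\alpha<\infty$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
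D_\alpha(p_U,q_0)-D_\alpha(p_0,q_0)=\frac1t\log\int w\Big(\frac{p_U}{p_0}\Big)^\alpha
\ge\frac{\alpha\epsilon}t\Big(c\int wU-\int U\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:local}
Write $R=R_n(\alpha;p_0,q_0)$, and let $w$ and $Z$ refer to $(p_0,q_0)$.
In Steps 1--3 we have $\alpha\le\alpha_2$.
By~\eqref{eq:stable}, $p^\alpha q^{1-\alpha}\asymp Zw$ throughout $\cN$.
Since $g'$ is monotone and $g'(D_\alpha(p,q))\asymp Z$, differences of $T$ on $\cN$ are comparable to $Z$ times differences of $D_\alpha$.

\paragraph{Step 1: $R\gtrsim n^{-1/2}$.}
Choose $\psi\in\{\cos2\pi x_1,\sin2\pi x_1\}$ with $\int w\psi^2\ge1/2$.
For $|y|\le\epsilon/\alpha$, let $F(y)=T(p_0+y\psi,q_0)$.
Then
\[
F''(y)=\alpha\int\psi^2(p_0+y\psi)^{\alpha-2}q_0^{1-\alpha}\gtrsim\alpha Z .
\]
Hence $|F'|\gtrsim\epsilon Z$ on $[\epsilon/(2\alpha),\epsilon/\alpha]$ or on its mirror image, according to the sign of $F'(0)$.
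Since $\alpha\le\sqrt n$, this interval contains two points at distance $\epsilon/(2\sqrt n)$.
The corresponding densities have $\chi^2$ divergence $O(\epsilon^2/n)$, and their values of $D_\alpha$ differ by at least $c\epsilon^2/\sqrt n$.

\paragraph{Step 2: the linear term.}
Let $\cQ$ be a family of cubes with disjoint triples and sides at most $h_0$.
We claim that
\begin{equation}\label{eq:step2}
0\le c_Q\le h_Q^s\ \text{ and }\ n\sum_Qc_Q^2h_Q^d\le1\qquad\Longrightarrow\qquad R\gtrsim\sum_Qc_QW(2Q).
\end{equation}
Take bumps with $\mathbf 1_{2Q}\le\psi_Q\le\mathbf 1_{3Q}$, and let $U=\sum_Qc_Q\psi_Q$.
Then $\int U\le\|U\|_2\lesssim n^{-1/2}$ and $\int wU\ge\sum_Qc_QW(2Q)$.
If $\int wU\le C_1n^{-1/2}$ for a large constant $C_1$, Step~1 proves the claim.
This case includes all $\alpha<2$, because then $w\lesssim1$.
Otherwise the right side of~\eqref{eq:jensen} is at least $c\epsilon\int wU$, and we compare $p_0$ with $p_U$.
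Taking $c_Q=h_Q^s$ in~\eqref{eq:step2} proves (a) for $m=1$.

\paragraph{Step 3: the terms of order $m\ge2$.}
If $m\ge3$ and $\alpha<2m$, then $w\asymp1$.
Lemma~\ref{lem:omega} then gives $\omega_m(w)\asymp n^{-\gamma_m}\le n^{-\gamma_2}\asymp\omega_2(w)$.
So we may assume that $m=2$ or $\alpha\ge2m$, and in either case
\[
\partial_x^m\phi(x,y)=\alpha\prod_{i=2}^{m-1}(\alpha-i)\;x^{\alpha-m}y^{1-\alpha}\asymp\alpha^{m-1}x^\alpha y^{1-\alpha}.
\]
Fix an $m$-admissible family $\cQ$, and put $\Delta=\alpha^{m-1}\sum_Qh_Q^{ms}W(Q)$.
We must show that $R\gtrsim\Delta$.

\emph{The bumps.}
Divide each $Q$ into $k^d$ equal cubes, where $k$ is a large constant chosen before $\epsilon$.
Let $Q'$ be one of them with $W(Q')\ge k^{-d}W(Q)$.
Take a bump $\psi_Q=\psi^+-\psi^-$ at scale $h_Q$ with
\[
\mathbf 1_{Q'}\le\psi^+\le\mathbf 1_{2Q'},\qquad 0\le\psi^-\le Ck^{-d}\mathbf 1_Q,\qquad \int\psi_Q=0 .
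\]
It is supported in $2Q$.
For $y\in[0,1]^\cQ$ let $p_y=p_0+\epsilon\sum_Qy_Qh_Q^s\psi_Q$.
Then $T(p_y,q_0)=T(p_0,q_0)+\sum_QF_Q(y_Q)$, where
\[
F_Q(z)=\int\big[\phi(p_0+\epsilon zh_Q^s\psi_Q,q_0)-\phi(p_0,q_0)\big].
\]
We have $\psi_Q\ge1/2$ on $Q'$, and $\psi_Q^m\ge-(Ck^{-d})^m\mathbf 1_Q$ everywhere.
Since $m\ge2$, for large $k$ and all $z\in[0,1]$,
\begin{equation}\label{eq:Fm}
F_Q^{(m)}(z)\ge Z\alpha^{m-1}(\epsilon h_Q^s)^m\big(ck^{-d}-Ck^{-dm}\big)W(Q)\gtrsim\epsilon^mZ\alpha^{m-1}h_Q^{ms}W(Q).
\end{equation}
By~\eqref{eq:deriv} we also have $|F_Q|\lesssim Zh_Q^sW(2Q)$.

\emph{The priors.}
Let $\pi_0$ put mass $2^{-m}\binom mi$ at $i/m$ for each even $i\in\{0,\dots,m\}$, and let $\pi_1$ do the same for each odd $i$.
Each puts its remaining mass $1/2$ at $0$.
The mean value theorem for finite differences gives
\begin{equation}\label{eq:fd}
\int F\,d(\pi_0-\pi_1)=(-2m)^{-m}F^{(m)}(z)\quad\text{for some }z\in[0,1].
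\end{equation}
In particular the moments of order less than $m$ agree.
Under the first prior the $y_Q$ are independent with law $\pi_0$, and under the second they have law $\pi_1$.

\emph{The data laws are close.}
The probabilities of the sets $2Q$ do not depend on $y$.
Condition on which of these sets, if any, contains each $X_i$, and let $n_Q$ be the number of points in $2Q$.
Under either prior, the points in different sets are then independent.
Relative to $p_0$, the points in $2Q$ have likelihood ratio
\[
L_e=\int\prod_{X_i\in2Q}\big(1+z\,u(X_i)\big)\,d\pi_e(z)\ge\frac12,\qquad u=\frac{\epsilon h_Q^s\psi_Q}{p_0},\quad e=0,1 .
\]
Under $p_0$ conditioned on $2Q$, the function $u$ has mean zero and second moment at most $C\epsilon^2h_Q^{2s}$.
Products of $u$ over distinct subsets of the points are orthogonal, so conditionally
\[
\EE\big(\sqrt{L_0}-\sqrt{L_1}\big)^2\le\EE(L_0-L_1)^2\le\sum_{i\ge m}\binom{n_Q}i\big(C\epsilon^2h_Q^{2s}\big)^i .
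\]
The squared Hellinger distance is subadditive over products.
Also $\EE\binom{n_Q}i\le(Cnh_Q^d)^i/i!$ and $nh_Q^{2s+d}\le1$.
The squared Hellinger distance between the two data laws is therefore at most $C\epsilon^{2m}\sum_Q(nh_Q^{2s+d})^m\le C\epsilon^{2m}$.
We now fix $\epsilon$ so that their total variation distance is at most $1/2$.

\emph{The divergences are separated.}
By~\eqref{eq:Fm} and~\eqref{eq:fd}, the prior means of $T$ differ by at least $cZ\Delta$.
Under either prior the variance of $T$ is at most $CZ^2S^2$, where $S^2=\sum_Qh_Q^{2s}W(2Q)^2$.
If $\Delta\ge C_2S$ for a large constant $C_2$, Chebyshev's inequality provides the two sets, and $R\gtrsim\Delta$.
Otherwise take $c_Q=h_Q^{2s}W(2Q)/S$.
Then $c_Q\le h_Q^s$ and $n\sum_Qc_Q^2h_Q^d\le\max_Qnh_Q^{2s+d}\le1$.
So~\eqref{eq:step2} gives $R\gtrsim S\gtrsim\Delta$.
This completes the proof of (a).

\paragraph{Step 4: large orders.}
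Let $Q\in\cD_0$ contain a maximizer of $p_0/q_0$.
Let $U=h_0^s\psi_Q$, with $\psi_Q$ as in Step~2.
Then $n\|U\|_2^2\lesssim1$ and $\int U=o(\delta)$, so $D_\infty(p_U,q_0)\ge D_\infty(p_0,q_0)+c\delta$.
This settles $\alpha=\infty$.
For finite $\alpha$, Lemma~\ref{lem:tilt} gives
\[
D_\alpha(p_U,q_0)-D_\alpha(p_0,q_0)\ge c\delta-C(\log\alpha)/\alpha .
\]
The right side is at least $c\delta/2$ once $\alpha$ exceeds a large multiple of $\alpha_2\log n$, which proves (b). \qed

\subsection{The lower bound in Theorem~\ref{thm:global}}
Let $G(x)=(\sum_i\sin^2\pi x_i)^{\bs/2}$.
This function belongs to $\Sigma(s,C)$, and it is comparable to the $\bs$th power of the distance from the origin on the torus.
Take $q_0=1$ and $p_0\propto e^{-zG}$.
There is a constant $z_0>0$ such that $(p_0,q_0)\in\cP'$ for $0\le z\le z_0$.
The tilted density is proportional to $e^{-\alpha zG}$.
So for $0<\varrho\le1$,
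\begin{equation}\label{eq:peak}
\alpha z\asymp\varrho^{-\bs}\qquad\Longrightarrow\qquad w\gtrsim\varrho^{-d}\ \text{ on }[0,\varrho]^d .
\end{equation}

\paragraph{Orders $\alpha\le\alpha_1$.}
Take $z=z_0$ and $\varrho=(2\alpha)^{-1/\bs}$.
By~\eqref{eq:peak}, $\|w\|_{\beta_m}\gtrsim\alpha^{d\gamma_m/(m\bs)}$.
Theorem~\ref{thm:lower}(a) and Lemma~\ref{lem:omega} give $R_n(\alpha)\gtrsim\rho_1+\rho_2$, with $\rho_m$ as in~\eqref{eq:rho}.

\paragraph{One bump.}
Let $\alpha_1\le\alpha<\infty$, with the same $z$ and $\varrho$.
Now $\varrho<2h_0$, so $Q=[0,h_0]^d$ has $W(Q)\gtrsim1$.
For $U=h_0^s\psi_Q$, with $\psi_Q$ as in Step~2, we have $\int wU\gtrsim\delta$, $\int U=o(\delta)$ and $n\|U\|_2^2\lesssim1$.
By~\eqref{eq:chi} and~\eqref{eq:jensen}, $R_n(\alpha)\gtrsim\delta$.
This is the required bound whenever $\Lambda$ in~\eqref{eq:Lambda} is at most a constant $\Lambda_0$.

\paragraph{A hidden bump.}
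Let $\Lambda>\Lambda_0$, where the large constant $\Lambda_0$ is chosen after $\epsilon$.
With $r$ as in~\eqref{eq:Lambda}, put $h=r^{1/s}$.
Then $nr^2h^d=\Lambda$ and $\alpha r\ge\Lambda$.
Set
\[
k=\big\lceil e^{\epsilon^{3/2}\Lambda/d}\big\rceil,\qquad K=k^d,\qquad \varrho=kh,\qquad z=\frac1{\alpha\varrho^{\bs}} .
\]
Since $\Lambda\le\log n$, we have $\varrho\le1$ for small $\epsilon$.
Also $z\le1/(\alpha r)\le1/\Lambda_0\le z_0$.

Divide $[0,\varrho]^d$ into $K$ cubes $Q_i$ of side $h$.
Let $U_i=r\psi_i$, where $\psi_i$ is a bump with $\mathbf 1_{\frac12Q_i}\le\psi_i\le\mathbf 1_{Q_i}$.
We compare $p_0$ with the uniform prior on the densities $p_{U_i}$.
By~\eqref{eq:chi}, the $\chi^2$ divergence between the data laws is at most $K^{-1}e^{C\epsilon^2\Lambda}\le1$.
Their total variation distance is therefore at most $1/2$.

For finite $\alpha$, \eqref{eq:peak} gives $W(\frac12Q_i)\gtrsim1/K$.
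Keep only this cube in the integral in~\eqref{eq:jensen}.
Using $1/\alpha\le r/\Lambda$,
\begin{align*}
D_\alpha(p_{U_i},1)-D_\alpha(p_0,1)
&\ge\frac\alpha t\Big(\log\Big(1+\frac{\epsilon r}{\kappa_u}\Big)-\frac{\log(CK)}\alpha-\epsilon rh^d\Big)\\
&\ge\frac{\alpha r}t\Big(c\epsilon-\epsilon^{3/2}-\frac C{\Lambda_0}-\epsilon h^d\Big)\gtrsim r .
\end{align*}
For $\alpha=\infty$ we have $z=0$ and $p_0=1$, and the difference is at least $\log(1+\epsilon r)-\epsilon rh^d\gtrsim r$.
In both cases $R_n(\alpha)\gtrsim r$. \qed

\section{Proofs of the Corollaries}

\paragraph{Corollary~\ref{cor:local}.}
If $\alpha\le n^{-\eta}\alpha_2$, then $\alpha^M\delta^{M+1}\le n^{-1/2}$.
By Lemma~\ref{lem:omega}, this is absorbed by the term $m=1$.
By~\eqref{eq:stable}, every pair in $\cN$ has a tilted density comparable to $w$.
So Theorem~\ref{thm:upper} gives the upper bounds in (a) and (b).
Theorem~\ref{thm:lower}(a) and Lemma~\ref{lem:omega} give the lower bounds.
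Part (c) combines Theorem~\ref{thm:lower}(b) with Theorem~\ref{thm:global}.

\paragraph{Corollary~\ref{cor:cascade}.}
For $\alpha\ge1$ we have $Z\ge\kappa_l\mu_0e^{tD_\infty}$, so $w\le\kappa_u/(\kappa_l\mu_0)$.
For $\alpha<1$ we have $w\lesssim1$.
Thus $\|w\|_{\beta_m}\asymp1$, and $\omega_m(w)\asymp n^{-\gamma_m}$ by Lemma~\ref{lem:omega}.
Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) give the stated rate with the maximum over $m\le M=\lceil1/(2\eta)\rceil$.
Now
\[
\gamma_m=\frac{\tau_*m^2}{m-\nu}=\tau_*\Big(m+\nu+\frac{\nu^2}{m-\nu}\Big).
\]
In particular $\gamma_m\ge m\tau_*$, so the terms with $m>M$ are at most $\alpha^{m-1}\delta^m\le n^{-1/2}$.
The formula also shows that $\gamma_m$ is strictly convex in $m$, with increments $\tau_m$.
This identifies the minimizer of $\gamma_m-(m-1)\tau$.
As $\tau\uparrow\tau_*$, the minimum decreases to $\inf_m\{\gamma_m-(m-1)\tau_*\}=(1+\nu)\tau_*$.
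For $\tau>\tau_*$, apply Corollary~\ref{cor:local}(c).

\paragraph{Corollary~\ref{cor:friends}.}
The R\'enyi entropy of $p$ is $-D_\alpha(p,1)$.
The upper bound in Theorem~\ref{thm:global} applies with a simulated uniform second sample, and the lower bound was proved with $q=1$.
For $\alpha\ge2$ we have $\|p\|_\alpha=\exp\{(1-1/\alpha)D_\alpha(p,1)\}$.
This map is bi-Lipschitz on $0\le D_\alpha\le\log\kappa_u$, uniformly in $\alpha$, so the two minimax risks are comparable.

\end{document}
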